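\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{teo}{Theorem}
\newtheorem{lema}{Lemma}
\newtheorem{remark}{Remark}

\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\A{\mathcal{A}}
\def\F{\mathcal{F}}
\def\L{\mathcal{L}}
\def\Ch{\mathcal{C}}

\title{Large deviations under one-sided $\psi$-mixing:\\ rate functions away from the mean\\ and the failure of Cram\'er's theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\tableofcontents

\begin{abstract}
Chernoff's method applies to a stationary sequence of indicators as soon as the joint law of past and future is at most a constant times the product law. We study the true deviation probabilities under this one-sided condition. First, the Chernoff bound is correct up to a factor $2$ in the size of the deviation, apart from a shift of the order of the standard deviation, and $2$ is optimal. Second, for finite alphabets we determine exactly which finite functions occur, outside a ball around the mean, as rate functions of mixing processes that satisfy the condition. They obey a cone condition and need be neither convex nor continuous. The same functions, and no others, occur for $\phi$-mixing processes. Third, the large deviation principle itself can fail. This happens for a binary process whose constant is as close to $1$ as one likes, at levels that accumulate at the mean.
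\end{abstract}

\section{Introduction}

In 1938 Cram\'er \cite{cramer} identified the exponential cost of a deviation from the law of large numbers. If $N_n$ counts the successes in $n$ independent Bernoulli($p$) trials and $0<\epsilon<1-p$, then
\[
\lim_{n\to\infty}\frac1n\log\P\big(N_n\ge(p+\epsilon)n\big)=-I(p+\epsilon),
\]
where $I(x)=x\log\frac xp+(1-x)\log\frac{1-x}{1-p}$. This formula carries three pieces of information.
(1) The limit exists.
(2) The rate function is convex.
(3) It equals the exponent given by Chernoff's method \cite{chernoff}, so that this method loses nothing on the exponential scale.

For dependent variables the classical hypothesis is
\begin{equation}\label{two}
\Psi^{-1}\,\P(A)\P(B)\le\P(A\cap B)\le\Psi\,\P(A)\P(B),
\end{equation}
for past events $A$ and future events $B$ separated by a fixed gap. Bryc \cite{bryc} proved the large deviation principle for $\psi$-mixing sequences, and Bryc and Dembo \cite{BD} and Pfister \cite{pfister} weakened both inequalities in (\ref{two}). On a finite alphabet, a weak form of the left inequality alone gives the principle with a convex rate function, as shown by Cuneo, Jak\v si\'c, Pillet and Shirikyan \cite{CJPS}. Under $\phi$-mixing, deviations are exponentially unlikely \cite{schonmann,BS}. However, the principle can fail for well-behaved Markov chains \cite{BJV}, even under Doeblin's condition \cite{BD}, and Markov chains can have non-convex rate functions \cite{dinwoodie}.

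Recently Abadi \cite{abadi} proposed to study events that occur in clusters under a hypothesis of the type of the \emph{right} inequality alone. This is the half of (\ref{two}) that Chernoff's method uses. It makes the moment generating function submultiplicative, up to a constant, so that its exponential growth rate always exists. It is also the natural half for clusters, since it lets one long cluster inhibit the next one for a long time. To our knowledge, it was not known which of (1), (2) and (3) survive under it.

Our goal is to answer this question for the classical one-sided coefficient. None of the three survives, and we find what replaces the last two.

Theorem \ref{teoC} replaces (3). It bounds the probability of a deviation $x$ from below by the Chernoff bound at roughly $2x$, for every $n$, and it shows that no factor smaller than $2$ will do.

Theorem \ref{teoI}, the main result, replaces (2). Take a finite alphabet and remove an arbitrarily small ball around the mean. A finite lower semicontinuous function on the rest of the simplex is the rate function there of a mixing process satisfying the right inequality if and only if it is bounded away from zero and its epigraph is star-shaped from every point $(y,0)$ with $y$ close to the mean. The same condition characterizes the rate functions of $\phi$-mixing processes on that set.

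Theorem \ref{teoF} disposes of (1). The limit may fail to exist, at levels arbitrarily close to the mean, even with no gap and with $\Psi$ arbitrarily close to $1$.

The proofs have four ingredients.
(i) A first passage argument of the type of Ottaviani and Hoffmann-J\o rgensen \cite{HJ}.
(ii) A procedure, borrowed from Blackwell's approachability theorem \cite{blackwell}, that produces a small drift at a cost of smaller order, whatever the past.
(iii) A process in which clusters of every composition occur at a prescribed cost, and long clusters repel each other.
(iv) Superadditive penalties on words, which obstruct the coexistence of two densities at some scales and allow it at others.

Section 2 gives the definitions. Section 3 states the theorems and gives examples. Section 4 contains the proofs, and Section 5 gathers the classical tools.

\section{Definitions}

\subsection{Framework}

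Let $(X_n)_{n\in\mathbb Z}$ be a stationary process over a finite alphabet $\A$ with $d\ge2$ letters. Its law is $\P$, the shift is $\sigma$, and $\F_i^j$ is generated by $X_i,\dots,X_j$. The word \emph{mixing} alone means mixing in the sense of ergodic theory. For a word $w$ of length $|w|$ we write $\P(w)$ for the probability of its cylinder. If $\P(w)>0$, then $\P_w$ is the conditional law of the sequence that follows $w$, reindexed from time $0$.

Let $\Delta$ be the simplex of probability vectors on $\A$, with the Euclidean distance, and let $p\in\Delta$ be the law of $X_0$. We write $N(w)$ for the vector of letter counts of $w$, and
\[
N_n=N(X_0\cdots X_{n-1}),\qquad L_n=N_n/n,\qquad S_n=N_n-np .
\]
The increments of $S_n$ have norm at most $2$. For a \emph{binary} process, $\A=\{0,1\}$, we keep only the coordinate of the letter $1$, so these quantities are real numbers. This covers the indicators of the successive occurrences of any event in any stationary process.

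\subsection{The problem}

For $q\ge0$ define
\[
\Psi(q)=\sup\frac{\P(A\cap B)}{\P(A)\P(B)},\qquad \phi(q)=\sup|\P(B|A)-\P(B)| ,
\]
over $A\in\F_{-\infty}^{-1}$ and $B\in\F_q^\infty$ of positive probability. In the notation of \cite{bradley}, $\Psi(q)=\psi^*(q+1)$. It tests all past and future events, whereas the coefficient in \cite{abadi} tests only the counts before and after the end of a cluster. The condition $\Psi(0)\le\Psi$ simply says that
\[
\P(uv)\le\Psi\,\P(u)\P(v)\qquad\text{for all words }u,v .
\]
The process is $\phi$-mixing if $\phi(q)\to0$.

For a binary process the Chernoff bound is
\[
\Ch_n(x)=\inf_{\lambda\ge0}e^{-\lambda x}\,\E(e^{\lambda S_n}).
\]
For a general alphabet and $z\in\Delta$ put
\[
\overline I(z)=\lim_{\epsilon\to0}\limsup_{n\to\infty}-\frac1n\log\P(|L_n-z|<\epsilon),
\]
and define $\underline I(z)$ in the same way with $\liminf$. Since $\Delta$ is compact, $L_n$ satisfies the large deviation principle (LDP) if and only if $\underline I=\overline I$ on $\Delta$, and the common value is then the rate function \cite[Theorems 4.1.11 and 4.1.18]{DZ}.

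Suppose that $\Psi(q)$ is finite for one $q$. We ask how far $\Ch_n$ can be from the true tail, which rate functions can occur, and whether the LDP must hold.

\section{Main results}

\subsection{Theorems}

\begin{teo}\label{teoC}
Consider a stationary binary process with $0<p<1$ and $\Psi=\Psi(q)<\infty$. Put $v_n=\max_{k\le n}\mathrm{Var}(N_k)$ and $b_n=2\sqrt{2\Psi v_n}+4q+2$. Then, for all $n\ge1$ and $x\ge0$,
\begin{equation}\label{reverse}
\frac1{8\Psi}\,\Ch_n(2x+b_n)\ \le\ \P(S_n\ge x)\ \le\ \Ch_n(x).
\end{equation}
The factor $2$ is optimal. For every $\alpha\in[1,2)$ there are a mixing stationary binary process with $\Psi(0)<\infty$ and an $\epsilon>0$ such that $\P(S_n\ge\epsilon n)/\Ch_n(\alpha\epsilon n)$ tends to zero exponentially fast.
\end{teo}

\begin{remark}
Inequality (\ref{reverse}) needs no information on the clusters. For an ergodic process $b_n=o(n)$, so the shift is negligible on the scale of large deviations.
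\end{remark}

For the main theorem, fix $p\in\Delta$ and $r>0$ such that the closed ball of center $p$ and radius $r$, taken in the affine hull of $\Delta$, lies in the relative interior of $\Delta$. Set
\[
U=\{x\in\Delta:\ |x-p|>r\}.
\]

\begin{teo}\label{teoI}
Let $I:U\to[0,\infty)$ be lower semicontinuous. The following are equivalent.
\begin{itemize}
\item[(a)] There is a stationary $\phi$-mixing process with marginal $p$ for which $L_n$ satisfies the LDP on $\Delta$, with a rate function equal to $I$ on $U$.
\item[(b)] There is a stationary mixing process with marginal $p$ and $\Psi(0)<\infty$ for which $L_n$ satisfies the LDP on $\Delta$, with a rate function equal to $I$ on $U$.
\item[(c)] $\inf_UI>0$, and there is $\delta\in(0,r)$ such that
\begin{equation}\label{cone}
I\big(\theta x+(1-\theta)y\big)\le\theta\,I(x)
\end{equation}
whenever $x\in U$, $y\in\Delta$, $|y-p|\le\delta$, $\theta\in[0,1]$ and $\theta x+(1-\theta)y\in U$.
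\end{itemize}
\end{teo}

\begin{remark}\label{rembin}
In the binary case, (\ref{cone}) says that for some $\delta>0$ the ratio $I(p+e)/(|e|-\delta)$ is a non-decreasing function of $|e|$ on each of the two components of $U$. One cannot take $\delta=0$. For instance, the convex function $I(p+e)=|e|$ never occurs.
\end{remark}

\begin{remark}
The radius $r$ can be arbitrarily small, but the process in (b) depends on it. The theorem does not describe the possible germs of rate functions at $p$.
\end{remark}

The last result shows that one-sided decoupling gives no LDP even near the mean.

\begin{teo}\label{teoF}
For every $\eta>0$ there is a mixing stationary binary process with $p=1/2$ and
\[
\P(uv)\le(1+\eta)\,\P(u)\P(v)\qquad\text{for all words }u,v,
\]
which has the following property. Every interval $(0,\epsilon_0)$ contains an interval of positive length such that, for each $\epsilon$ in it,
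\[
\frac1n\log\P\big(N_n\ge(\tfrac12+\epsilon)n\big)
\]
does not converge. In particular the LDP fails.
\end{teo}

\begin{remark}
Given any past, the next letter of this process is a $1$ with probability within $\eta/2$ of $1/2$. Moreover $\Psi(q)\to1$ by Lemma \ref{mix}, and $n^{-1}\log\E(e^{\lambda N_n})$ converges for every $\lambda$. The value $\eta=0$ would force independence.
\end{remark}

\subsection{Examples}

\begin{itemize}
\item[(a)] \emph{Non-convex level sets.} Let $d\ge3$, and let $\Phi$ be any positive $C^1$ function on the sphere of directions in $\Delta$. Put
\[
I(x)=|x-p|^2\,\Phi\Big(\frac{x-p}{|x-p|}\Big).
\]
For $|y-p|\le\delta$ with $\delta$ small, Euler's identity gives $\langle\nabla I(z),z-y\rangle\ge2I(z)-C\delta\ge I(z)$ on $U$. Thus $I(z)/|z-y|$ is non-decreasing in $U$ along the rays from $y$, which is (\ref{cone}). So a level set can have any shape that is a smooth radial graph around $p$.

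\item[(b)] \emph{Dense jumps.} In the binary case take $I(p+e)=e^2g(|e|)$, with $g$ positive, finite, non-decreasing and left-continuous. By Remark \ref{rembin} this function occurs on $U$. It may jump at every rational point.

\item[(c)] \emph{The factor two.} Let $p=1/2$, $0<b<1/8$ and $0<\delta<b/4$. Put
\[
I(\tfrac12+e)=\begin{cases}\delta\,(|e|-\delta)&\text{if } b/2<|e|\le b,\\ |e|-\delta&\text{if }|e|>b.\end{cases}
\]
This function occurs too. Deviations up to $b$ are almost free. Just beyond $b$, Chernoff's method computes the cost of a long cheap stretch combined with a short expensive one. The process does not allow this combination.

\item[(d)] \emph{Positive correlation.} In the binary case, the process in Theorem \ref{teoI}(b) can be chosen with $\P(X_1=1|X_0=1)$ arbitrarily close to $1$ (Remark \ref{rempos}). So a tendency to cluster does not restore convexity. Association, in the sense of the FKG inequality, does restore it, since it makes the tail probabilities supermultiplicative \cite{LS}.
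\end{itemize}

\section{Proofs}

\subsection{The reverse Chernoff inequality}

\begin{proof}[Proof of Theorem \ref{teoC}]
Only the left inequality in (\ref{reverse}) needs a proof. Put $G(a)=\P(\max_{k\le n}S_k\ge a)$ and take $a,a'>0$. Let $\tau$ be the first time that $S_k\ge a'$. Up to time $\tau+q$ the sum stays below $a'+q+1$. Decomposing on the value of $\tau$ and using the definition of $\Psi$,
\[
G(a'+q+1+a)\le\Psi\,G(a')G(a).
\]
With $y=a+q+1$ and $g=\Psi G(a)$ this gives $G(jy)\le g^j$ for $j\ge1$. If $0<g<1/2$, choose $\lambda$ with $e^{\lambda y}=1/(2g)$. Then
\[
\E(e^{\lambda S_n})\le\sum_{j\ge0}e^{\lambda(j+1)y}g^j=\frac1g ,
\]
and therefore
\begin{equation}\label{maxi}
\Ch_n\big(2(a+q+1)\big)\le4\Psi\,G(a).
\end{equation}
This also holds, trivially, if $g=0$ or $g\ge1/2$.

Now take $a=x+q+\sqrt{2\Psi v_n}$, and let $\tau$ be the first time that $S_k\ge a$. If $\tau=k\le n$ and $S_n<x$, then $n>k+q$ and $S_n-S_{k+q}<-\sqrt{2\Psi v_n}$. By Chebyshev's inequality and the definition of $\Psi$, this has probability at most $1/2$ given $\tau=k$. Hence $\P(S_n\ge x)\ge G(a)/2$, and (\ref{reverse}) follows from (\ref{maxi}).

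For the optimality we use Theorem \ref{teoI}, whose proof below is independent of this one. Take the process of Example (c) with $b<(2-\alpha)/8$, and put $\epsilon=b+\delta$. By the LDP, $-n^{-1}\log\P(S_n\ge\epsilon n)\to b$. For small $\delta$ we can write $\alpha\epsilon=t(b-\delta)+(1-t)/4$ with $t\in[0,1]$. Markov's inequality at the two levels gives
\[
\Ch_n(\alpha\epsilon n)\ge\P\big(S_n\ge(b-\delta)n\big)^t\ \P\big(S_n\ge n/4\big)^{1-t}.
\]
So $\limsup-n^{-1}\log\Ch_n(\alpha\epsilon n)\le\delta+(1-t)/4$. As $\delta\to0$ this bound tends to $(\alpha-1)b/(1-4b)$, which is smaller than $b$.
\end{proof}

\subsection{Deviations after an arbitrary past}

In this subsection the process is $\phi$-mixing, hence ergodic, and $w$ runs over the words of positive probability. For every $q$,
\[
\P_w\Big(\max_{k\le n}|S_k|>\epsilon n\Big)\le\phi(q)+\P\Big(\max_{k\le n}|S_k|>\epsilon n-2q\Big).
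\]
The ergodic theorem thus gives, for every $\epsilon>0$,
\begin{equation}\label{wlln}
\lim_{n\to\infty}\ \sup_w\P_w\Big(\max_{k\le n}|S_k|>\epsilon n\Big)=0 .
\end{equation}
The first lemma is known \cite{schonmann,BS}.

\begin{lema}\label{expo}
For every $\epsilon>0$ there is $\beta>0$ such that $\P(|S_n|>\epsilon n)\le e^{-\beta n}$ for all large $n$.
\end{lema}

\begin{proof}
By (\ref{wlln}) there is $\ell$ with $\E_w|S_\ell|\le\epsilon\ell/2$ for all $w$. Cut the sample into blocks of length $\ell$ and apply Azuma's inequality to the norms of the block sums.
\end{proof}

Let $H$ be the space of vectors whose coordinates add up to zero. Call the process \emph{non-degenerate} if, for every unit vector $e\in H$, the numbers $\langle N(w)-|w|p,e\rangle$ are not bounded above. The next lemma says that a small drift has a cost of smaller order, after any past.

\begin{lema}\label{steer}
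Suppose the process is non-degenerate. For every $\kappa>0$ there is $\rho>0$ such that, for all $y\in\Delta$ with $|y-p|\le\rho$, all $\epsilon>0$ and all large $n$,
\[
\inf_w\P_w(|L_n-y|\le\epsilon)\ge\tfrac12\,e^{-\kappa|y-p|n}.
\]
\end{lema}

\begin{proof}
Fix a unit vector $e\in H$. We first show that $f=\sup_{k\ge0}\langle S_k,e\rangle$ is almost surely infinite. Otherwise, by ergodicity, it is almost surely finite. With $Y=\langle S_1,e\rangle$ we have $f=\max(0,Y+f\circ\sigma)$. So $f-f\circ\sigma$ is bounded and at least $Y$. Its ergodic averages tend to zero in probability, so its mean is zero. As $\E Y=0$, we get $Y=f-f\circ\sigma$.

It follows that $f\circ\sigma^{-k}-f$ is $\F_{-\infty}^{-1}$-measurable for $k\ge1$. Since $\inf_{k\ge1}f\circ\sigma^{-k}$ is almost surely constant, $f$ is $\F_{-\infty}^{-1}$-measurable up to null sets. By non-degeneracy $\P(f>M)>0$ for all $M$. This past event implies the event $\{f\circ\sigma^q>M-2q\}\in\F_q^\infty$, whose probability tends to zero as $M\to\infty$. Then $\phi(q)=1$ for all $q$, a contradiction.

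Now put $M=2/\kappa$ and fix $q$ with $\phi(q)\le1/4$. The sets of unit vectors $e$ such that $\P(\max_{k\le\ell-q}\langle S_k,e\rangle>M+2q)>3/4$ are open, increase with $\ell$ and cover the sphere of $H$. So one of them is the whole sphere. For this $\ell$,
\begin{equation}\label{push}
\P_w\big(\langle S_k,e\rangle\ge M\text{ for some }k\le\ell\big)\ge\tfrac12\qquad\text{for all }w\text{ and }e .
\end{equation}

We steer $S_k$ towards the target $n(y-p)$. As long as the current distance $D$ to the target is at least $4\ell^2/M$, let $e$ point to the target, and wait at most $\ell$ steps for the sum to advance by $M$ in the direction $e$. By (\ref{push}), each attempt succeeds with conditional probability at least $1/2$. After a success the squared distance is at most
\[
D^2-2DM+4\ell^2\le D^2-DM\le(D-M/2)^2 .
\]
Here $D\ge M$, because $M\le2\ell$. So at most $2n|y-p|/M$ consecutive successes bring the sum within $4\ell^2/M$ of the target. They occur with probability at least $e^{-\kappa|y-p|n}$, and they take at most $n$ steps if $\rho=M/(2\ell)$. By (\ref{wlln}), with conditional probability at least $1/2$ the sum then moves by at most $\epsilon n/2$ until time $n$.
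\end{proof}

\begin{proof}[Proof of Theorem \ref{teoI}, (b)$\Rightarrow$(a)$\Rightarrow$(c)]
The first implication is Lemma \ref{mix}(b). Assume (a). Lemma \ref{expo} gives $I_0=\inf_UI>0$. The process is non-degenerate, because $I$ is finite on $U$ and $U$ meets every ray from $p$. Apply Lemma \ref{steer} with $\kappa=I_0/3$. Splitting the sample at time $\lfloor tn\rfloor$ gives
\begin{equation}\label{concat}
\overline I\big(tx+(1-t)y'\big)\le t\,I(x)+(1-t)\,\kappa|y'-p|
\end{equation}
for $x\in U$, $|y'-p|\le\rho$ and $t\in[0,1]$.

Put $\delta=\min(\rho,r)/3$, and let $z=\theta x+(1-\theta)y$ be as in (\ref{cone}). From $r<|z-p|\le2\theta+\delta$ we get $\theta\ge\delta$. So $\theta=t+(1-t)\delta$ for some $t\in[0,1]$. Then $z=tx+(1-t)y'$ with $y'=\delta x+(1-\delta)y$, and $|y'-p|\le3\delta\le\rho$. By (\ref{concat}),
\[
I(z)\le tI(x)+(1-t)\delta I_0\le\theta I(x).\qedhere
\]
\end{proof}

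\subsection{Repelling clusters}

\begin{proof}[Proof of Theorem \ref{teoI}, (c)$\Rightarrow$(b)]
Put $I_0=\inf_UI$. We lay sparse clusters over a background whose frequencies always stay close to $p$.

\medskip
{\sl The weights.} Let $\L_x$ be the set of words of slope $x$ given by Lemma \ref{billiard}. For a word $c$ over $\A$ put
\[
\nu(c)=\sup\{e^{-|c|I(x)}:\ x\in U,\ c\in\L_x\},
\]
with $\sup\emptyset=0$. Taking a supremum rather than a mixture, as in Shtarkov's universal code \cite{shtarkov}, gives $\nu(cc')\le\nu(c)\nu(c')$. Also $\nu(c)\le e^{-I_0|c|}$, and only polynomially many words of each length have $\nu(c)>0$.

Add a blank letter $*$ to the alphabet. A \emph{cluster} of a word over $\A\cup\{*\}$ is a maximal run of non-blank letters. Fix a large integer $K$. A word is \emph{admissible} if any two of its clusters $c,c'$ are separated by at least $K\min(|c|,|c'|)^2$ sites. For $s\in[e^{-I_0/2},1]$ and admissible $w$ put
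\[
W(w)=s^{\#\{\text{blanks of }w\}}\prod_{c\text{ cluster of }w}\nu(c),
\]
and put $W(w)=0$ for the other words. Subwords of admissible words are admissible, so $W(uv)\le W(u)W(v)$. To \emph{erase} a cluster means to replace it by blanks. This preserves admissibility and does not decrease $W$.

Let $w$ be admissible of length $n$, and let $c$ be a longest cluster, empty if there is none. The number of other clusters of length at least $\ell$ is at most $(n-|c|)/(K\ell^2)$, because the gaps between consecutive clusters of length at least $\ell$ lie outside $c$. Summing over $\ell$, for every $L\ge1$,
\begin{equation}\label{sparse}
\text{the other clusters of length}\ge L\text{ cover at most }\frac{2(n-|c|)}{KL}\text{ sites.}
\end{equation}

Let $Z_n=\sum_{|w|=n}W(w)$ and $\zeta(s)=\lim Z_n^{1/n}$. By (\ref{sparse}) with $L=1$, if $K$ is large then at most $e^{I_0n/4}$ words of large length $n$ have positive weight. Hence $\zeta(e^{-I_0/2})<1$. The blank word gives $\zeta(1)\ge1$. Moreover $\zeta(s)\le\zeta(s')\le(s'/s)\zeta(s)$ for $s\le s'$, so $\zeta$ is continuous. We fix $s$ with $\zeta(s)=1$.

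\medskip
{\sl The cluster process.} Call an admissible word \emph{clean} if each of its clusters $c$ has at least $K|c|^2$ sites of the word on each side. If $v$ is clean, then $W(wv)=W(vw)=W(w)W(v)$ for all $w$. Any admissible word becomes clean when its offending clusters are erased. Erasing $c$ divides the weight by $\nu(c)s^{-|c|}$, and a given $c$ can offend in at most $2K|c|^2$ positions. Therefore
\[
Z_n\le\prod_c\big(1+\nu(c)s^{-|c|}\big)^{2K|c|^2}\sum_{|v|=n,\ v\text{ clean}}W(v).
\]
The product over all non-empty words $c$ converges, since $\nu(c)s^{-|c|}\le e^{-I_0|c|/2}$. So clean words carry a fixed fraction of $Z_n$, and Lemma \ref{gibbs} applies. As $\zeta=1$, it gives a stationary process $\xi$ whose law $Q$ satisfies
\begin{equation}\label{Q}
C^{-1}W(w)\le Q(w)\le C\,W(w)
\end{equation}
and has $\Psi(0)<\infty$.

Fix words $u,u'$. For every sufficiently long clean $v$ we have $W(uvu')=W(u)W(v)W(u')$. Summing over $v$ gives
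\[
\liminf_{k\to\infty}Q(A\cap\sigma^{-k}B)\ge Q(A)Q(B)/C'
\]
for cylinders, with $C'$ independent of them, and so for all measurable sets. Thus all powers of the shift are ergodic, and $\xi$ is mixing by Lemma \ref{mix}(a). By (\ref{Q}), the longest cluster in a window of length $n$ has expected length $O(\log n)$. So (\ref{sparse}) gives $Q(\xi_0\ne*)\le2/K$.

\medskip
{\sl The background.} Define $p'$ by $p_a=Q(\xi_0=a)+Q(\xi_0=*)\,p'_a$ for $a\in\A$. For large $K$ we have $|p'-p|\le\delta/4$ and $4/K\le\delta/2$. For each large $m_0$, randomized rounding gives a random word of length $m_0$ whose frequency vector has mean $p'$ and always lies within $\delta/4$ of $p'$. Concatenate independent words of this kind, of length $m_0$ or $m_0+1$ with equal probabilities. Let $B$ be the stationary version of the result, independent of $\xi$.

The process $B$ has marginal $p'$. It is a function of a finite irreducible aperiodic Markov chain. So it is mixing and has $\Psi(0)<\infty$, and it satisfies the left inequality of (\ref{two}) with constant $1/2$ at all large gaps. Put
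\[
X_j=\xi_j\ \text{ if }\xi_j\ne*,\qquad X_j=B_j\ \text{ if }\xi_j=* .
\]
Then $X$ is stationary and mixing, has marginal $p$, and has $\Psi(0)<\infty$.

\medskip
{\sl The rate on $U$.} Let $z\in U$. By (\ref{Q}), $\xi_0\cdots\xi_{n-1}$ equals a given word of $\L_z$ with probability at least $C^{-1}e^{-nI(z)}$. So $\overline I(z)\le I(z)$.

Conversely, take $2\epsilon<|z-p|-r$, and suppose that $|L_n-z|<\epsilon$ with $n$ large. Let $c$ be a longest cluster of $\xi_0\cdots\xi_{n-1}$. By (\ref{sparse}) and the choice of $B$, the letter counts of $X$ outside $c$ equal $(n-|c|)y+O(1)$ for some $y\in\Delta$ with $|y-p|\le\delta$. In particular $c$ is not empty. Choose $x\in U$ with $c\in\L_x$ and $\nu(c)\le2e^{-|c|I(x)}$. With $\theta=|c|/n$,
\[
L_n=\theta x+(1-\theta)y+O(1/n).
\]
So $\theta x+(1-\theta)y$ is within $2\epsilon$ of $z$, and belongs to $U$. By (\ref{cone}),
\[
\nu(c)\le2e^{-n\theta I(x)}\le2\exp\Big(-n\inf_{|z'-z|<2\epsilon}I(z')\Big).
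\]
There are polynomially many choices for $c$ and its position, and each has probability at most $C\nu(c)$. Lower semicontinuity now gives $\underline I(z)\ge I(z)$.

\medskip
{\sl The LDP on the whole simplex.} It remains to prove $\overline I(z)\le\underline I(z)$ for every $z\in\Delta$. We show that a deviation at scale $n$ can be reproduced at all much larger scales. Fix $\epsilon>0$ and a large integer $L$. Put $g=KL^2$ and $\pi_n=\P(|L_n-z|<\epsilon)$.

Write $\xi_0\cdots\xi_{n-1}=ucv$ with $c$ a longest cluster, and erase from $u$ and $v$ all clusters longer than $L$. By (\ref{sparse}), if $L$ is large this moves $L_n$ by at most $\epsilon$, and at most $e^{\epsilon n}$ words have the same image. There are polynomially many choices of $c$ and $|u|$. So, for each large $n$ with $\pi_n>0$, one of these choices satisfies
\[
\pi_n\le e^{2\epsilon n}\,\nu(c)\sum_{(u,v,b,b')\in\Gamma}W(u)W(v)\,\P_B(b)\P_B(b').
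\]
Here $\P_B$ is the law of $B$. The set $\Gamma$ consists of the words $u,v$ of the prescribed lengths with no cluster longer than $L$, together with backgrounds $b,b'$ under them, such that the letter counts of the resulting word of length $n$ are within $2\epsilon n$ of $nz$.

Choose $x\in U$ with $c\in\L_x$ and $\nu(c)\le2e^{-|c|I(x)}$. For large $m$ put $k=\lfloor m/(n+2g)\rfloor$, and fix $c'\in\L_x$ of length $k|c|$. For any $k$ elements $(u_i,v_i,b_i,b_i')$ of $\Gamma$, consider the event that $\xi_0\cdots\xi_{m-1}$ equals
\[
u_1\,{*}^g\,v_1\,{*}^g\cdots u_k\,{*}^g\,v_k\,{*}^g\,c'\,{*}\cdots{*}
\]
and that the backgrounds under $u_i,v_i$ are $b_i,b_i'$. The displayed word is admissible, because every cluster except $c'$ has length at most $L$. These events are disjoint. Since $N(c')=kN(c)+O(k)$, on each of them
\[
|L_m-z|\le2\epsilon+O(g/n)+O\big((n+g)/m\big)<3\epsilon .
\]
By (\ref{Q}) and the lower decoupling of $B$ across the gaps of length $g$,
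\[
\P(|L_m-z|<3\epsilon)\ge C^{-1}s^{n+2g}\big(s^{2g}e^{-2\epsilon n}\pi_n/8\big)^k .
\]
Letting $m\to\infty$ and then $n\to\infty$,
\[
\liminf_{m\to\infty}\frac1m\log\P(|L_m-z|<3\epsilon)\ge\limsup_{n\to\infty}\frac1n\log\pi_n-2\epsilon .
\]
Finally let $\epsilon\to0$.
\end{proof}

\begin{remark}\label{rempos}
In the binary case take background words of the form $1\cdots10\cdots0$. Then $\P(X_0=1,X_1=0)\le1/m_0+4/K$, which is as small as we wish. This justifies Example (d).
\end{remark}

\subsection{Oscillating penalties}

\begin{proof}[Proof of Theorem \ref{teoF}]
For a binary word put $S(w)=N(w)-|w|/2$. Fix $\gamma<1$ with $\gamma^{-7}<\min(2,1+\eta)$. Fix a continuous piecewise linear function $h$ on $[0,\infty)$, with $h(0)=0$ and slopes $0$ and $1$, such that
\[
\liminf_{n\to\infty}h(n)/n=0,\qquad\limsup_{n\to\infty}h(n)/n=1 .
\]

{\sl The penalties.} Given $\delta,x,r\in(0,1/2]$ and an integer $K\ge1$, put
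\[
T(y)=\frac\delta4\,(r-|y-x|)_+,\qquad F(s,\ell)=|s|-\delta\ell+h(\ell)\,T(|s|/\ell)\quad(\ell>0).
\]
Both $T$ and $|T'|$ are at most $\delta/4$, and $T$ vanishes beyond $1$. Hence $F$ is increasing and $2$-Lipschitz in $|s|$, and $\partial F/\partial\ell\le-\delta/2$. So, for $\ell'\ge0$,
\begin{equation}\label{lip}
F(s+s',\ell+\ell')-F(s,\ell)\le2|s'|-\delta\ell'/2 .
\end{equation}
Write $F(w)=F(S(w),|w|)$, and note that $F(w)\le|w|$. The penalty of a word is
\[
V(w)=\max\sum_i\big(F(w_i)-K\big),
\]
over all families, possibly empty, of non-overlapping non-empty subwords $w_i$ of $w$. Then $0\le V(w)\le|w|$, and $V$ is invariant under reversal and under the exchange of $0$ and $1$. We have
\begin{equation}\label{defect}
0\le V(uv)-V(u)-V(v)\le\min\big\{R_\delta(v),\ K+h(|uv|)\big\},
\end{equation}
where $R_\delta(v)$ is the maximum of $2|S(v')|-\delta|v'|/2$ over the prefixes $v'$ of $v$, including the empty one. Indeed, at most one member of an optimal family for $uv$ meets both $u$ and $v$. Keeping only its part in $u$ loses at most $R_\delta(v)$, by (\ref{lip}). Splitting it in two loses at most $K+h(|uv|)$.

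We use finitely or countably many penalties $V_k$, with parameters $\delta_k,x_k,r_k,K_k$ and strengths $t_k>0$. Put
\[
W(w)=2^{-|w|}\exp\Big(-\sum_kt_kV_k(w)\Big),\qquad Z_n=\sum_{|w|=n}W(w).
\]
By (\ref{defect}), $W(uv)\le W(u)W(v)$.

\medskip
{\sl Weak penalties preserve the decoupling.} We claim that there are constants $C(\delta)\ge1$, depending only on $\delta$, such that (\ref{glue}) of Lemma \ref{gibbs} holds whenever
\begin{equation}\label{small}
\sum_kt_k\,C(\delta_k)\le\log(1/\gamma).
\end{equation}
We argue by induction on the length $n$ in (\ref{glue}), the case $n=0$ being trivial. Let $\mu_n=W/Z_n$, a probability on the words of length $n$. If (\ref{glue}) holds for all smaller lengths, then $\mu_{a+b}\le\gamma^{-1}\mu_a\otimes\mu_b$ for $a+b\le n$. By symmetry $S$ has mean zero under each $\mu_a$. As $2/\gamma<3$, its second moment under $\mu_{2^j}$ is at most $3^j$, provided $2^j\le n$.

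Put $\theta=16/\delta$. Choose $\ell=2^j$, depending only on $\delta$, with $\theta e^\theta(3/4)^{j/2}\le1$. If $\ell\le n$, then $\E_{\mu_\ell}(e^{\theta|S|/\ell})\le2$. Let $i\le n$, and let $S_i$ be the value of $S$ on the first $i$ letters. Cutting off $\lfloor i/\ell\rfloor$ blocks of length $\ell$ gives $\E_{\mu_n}(e^{\theta|S_i|/\ell})\le e^{\theta+2i/\ell}$. Therefore
\[
\E_{\mu_n}(R_\delta)\le\sum_{i\le n}i\,\mu_n\big(|S_i|>\delta i/4\big)\le1+\sum_{i\ge1}i\,e^{\theta-2i/\ell}=:C(\delta).
\]
By (\ref{defect}), Jensen's inequality and (\ref{small}),
\[
\sum_{|v|=n}W(wv)\ge W(w)\,Z_n\,\E_{\mu_n}\exp\Big(-\sum_kt_kR_{\delta_k}\Big)\ge\gamma\,W(w)Z_n .
\]
Reversal gives the other half of (\ref{glue}), and the claim follows.

Under (\ref{small}), Lemma \ref{gibbs} thus gives a stationary process with $p=1/2$ and $\Psi(0)\le\gamma^{-7}$, in which all words have positive probability. If a set $A$ is invariant under a power of the shift, approximation by cylinders gives $\P(A)\le\gamma^{-7}\P(A)^2$. So $\P(A)=0$ or $\P(A)>1/2$, and the same holds for its complement. Hence all powers of the shift are ergodic. By Lemma \ref{mix}, the process is mixing and $\phi$-mixing.

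\medskip
{\sl One more penalty creates an oscillation.} Put
\[
E_n(W,y)=-\frac1n\log\sum_{|w|=n,\ S(w)\ge yn}W(w).
\]
Let $W$ have finitely many penalties, possibly none, satisfying (\ref{small}), and let $\epsilon_0>0$. We shall find $\delta>0$ with the following property. For every $t>0$ there are a penalty $V$ with this value of $\delta$, and levels $0<x'<x''<\epsilon_0$, such that $W'=We^{-tV}$ satisfies
\begin{equation}\label{gap}
\limsup_{n\to\infty}E_n(W',x')>\liminf_{n\to\infty}E_n(W',x'').
\end{equation}

By submultiplicativity, the convex function
\[
\Lambda(\lambda)=\lim_{n\to\infty}\frac1n\log\sum_{|w|=n}W(w)e^{\lambda S(w)}
\]
exists, and the limit is an infimum. Apply Lemmas \ref{expo} and \ref{steer} to the process of $W$. The first shows that $\Lambda$ has derivative zero at $0$. The second shows that $\Lambda(\lambda)>\Lambda(0)$ for all $\lambda>0$. So the right derivative $\Lambda'$ is positive on $(0,\infty)$ and tends to zero at $0$. Hence there is $\lambda_*>0$ with $\Lambda'(2\lambda_*)<\epsilon_0$ such that $\Lambda'$ is not constant on any neighborhood of $\lambda_*$. Put $\delta=\Lambda'(\lambda_*/2)$.

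Given $t$, choose points of differentiability $\lambda_-<\lambda_*<\lambda_+$ in $(\lambda_*/2,2\lambda_*)$ with $\lambda_+-\lambda_-<t\delta/4$. The numbers $y_\pm=\Lambda'(\lambda_\pm)$ satisfy $\delta\le y_-<y_+<\epsilon_0$ and $y_+\le1/2$. Put
\[
x=\frac{y_-+y_+}2,\qquad r=\frac{y_+-y_-}4,\qquad J_\pm=\lambda_\pm y_\pm-\Lambda(\lambda_\pm),
\]
and $J=(J_-+J_+)/2+t(x-\delta)$. The parameter $K$ will be chosen last.

Consider first the scales where $h(n)/n\to1$. If $S(w)\ge x'n>0$, the family consisting of the whole word gives $V(w)\ge F(x'n,n)-K$. Combining this with the geometric mean of the Chernoff bounds at $\lambda_-$ and $\lambda_+$,
\[
\limsup_{n\to\infty}E_n(W',x')\ge\frac12\sum_\pm\big(\lambda_\pm x'-\Lambda(\lambda_\pm)\big)+t\big(x'-\delta+T(x')\big).
\]
The right side is continuous in $x'$ and does not depend on $K$. At $x'=x$ it equals $J+r(t\delta/4-\lambda_++\lambda_-)$, which exceeds $J$. Fix $x'\in(0,x)$ at which it still exceeds $J$. Then fix $\kappa>0$, smaller than $r$, $\delta$ and $x-x'$, such that it exceeds $J+(\lambda_++2t)\kappa$. Put $x''=x-\kappa$.

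We now build cheap words at the other scales. Let $(\lambda,y)$ be either of the pairs $(\lambda_\pm,y_\pm)$, and put $\widetilde W(w)=W(w)e^{\lambda S(w)-|w|\Lambda(\lambda)}$. This weight is submultiplicative. Call a word \emph{bad} if it has length $\ell\ge K$ and $|S-y\ell|>\kappa\ell$. Since $\Lambda$ is differentiable at $\lambda$, there is $\beta>0$ such that, if $K$ is large, the bad words of each length $\ell$ have total $\widetilde W$-weight at most $e^{-\beta\ell}$. The total $\widetilde W$-weight of all words of length $\ell\ge0$ lies between $1$ and $C_1e^{\beta\kappa\ell/4}$. Neither $\beta$ nor $C_1$ depends on $K$.

Fix a family of disjoint intervals of length at least $K$ that covers at least $\kappa n$ of $n$ sites. The words of length $n$ that are bad on all these intervals have $\widetilde W$-weight at most $C_1^{n/K+1}e^{-3\beta\kappa n/4}$. There are at most $\big(\sum_{j\le n/K}\binom nj\big)^2$ such families. Fix $K$ so large that the product of these two quantities tends to zero, for both pairs $(\lambda,y)$.

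Let $G_n^\pm$ be the set of words of length $n$ in which every family of non-overlapping bad subwords covers fewer than $\kappa n$ sites. For large $n$ it has $\widetilde W$-weight at least $1/2$. A word $w\in G_n^\pm$ is not bad itself, so $|S(w)-y_\pm n|\le\kappa n$. Its subwords shorter than $K$ have $F-K<0$. For a subword of length $\ell\ge K$ that is not bad, the term with $T$ vanishes, because $|y_\pm-x|=2r>r+\kappa$. So $F\le(y_\pm-\delta+\kappa)\ell$ for such a subword. Hence $V(w)\le(y_\pm-\delta+2\kappa)n$, and
\[
\sum_{w\in G_n^\pm}W'(w)\ge\tfrac12\exp\Big(-n\big[J_\pm+\lambda_+\kappa+t(y_\pm-\delta+2\kappa)\big]\Big).
\]

If $u\in G_n^-$ and $v\in G_n^+$, then $S(uv)\ge2nx''$. Let $n\to\infty$ along a sequence with $h(2n)/n\to0$. As there are finitely many penalties, (\ref{defect}) gives $W'(uv)\ge e^{-o(n)}W'(u)W'(v)$, uniformly in $u$ and $v$. Thus
\[
\liminf_{n\to\infty}E_n(W',x'')\le J+(\lambda_++2t)\kappa ,
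\]
which proves (\ref{gap}).

\medskip
{\sl Iteration.} Start from $W_0(w)=2^{-|w|}$. At step $k$, apply the previous step to $W_{k-1}$ with $\epsilon_0=1/k$. This gives a weight $W_k$, levels $x_k'<x_k''<1/k$, and a positive difference $m_k$ between the two sides of (\ref{gap}). Since $\delta_k$ is determined before $t_k$, we may require
\[
t_k\,C(\delta_k)\le2^{-k}\log(1/\gamma),\qquad t_k\le2^{-k}m_j\quad\text{for all }j<k .
\]
The limiting weight $W$ satisfies (\ref{small}). So it defines a mixing process with $p=1/2$ and $\Psi(0)\le1+\eta$.

On words of length $n$ we have $e^{-nm_k/2}W_k\le W\le W_k$. Hence (\ref{gap}) persists for $W$ at every pair $x_k',x_k''$. As $E_n(W,y)$ is non-decreasing in $y$, the sequence $E_n(W,\epsilon)$ diverges for every $\epsilon\in[x_k',x_k'']$. By Lemma \ref{gibbs}, it differs from $-n^{-1}\log\P(S_n\ge\epsilon n)$ by a convergent sequence. Finally, an LDP would make the latter converge for all but countably many $\epsilon$.
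\end{proof}

\section{Appendix}

\subsection{Two criteria for mixing}

\begin{lema}\label{mix}
Consider a stationary process with $\Psi(q)<\infty$ for some $q$.
\begin{itemize}
\item[(a)] If all powers of the shift are ergodic, the process is mixing.
\item[(b)] If it is mixing, then $\Psi(q)\to1$ as $q\to\infty$, and the process is $\phi$-mixing.
\end{itemize}
\end{lema}

\begin{proof}
Approximation by cylinders gives $\limsup_k\P(A\cap\sigma^{-k}B)\le\Psi(q)\P(A)\P(B)$ for all measurable $A,B$. Ornstein \cite{ornstein} proved that such a bound implies mixing when all powers are ergodic. This is (a). The convergence $\Psi(q)\to1$ is Bradley's theorem \cite{bradley83}; see also \cite[Theorem 4.1]{bradley}. Finally $\phi(q)\le\Psi(q)-1$.
\end{proof}

\subsection{Stationary measures from weights}

The following is a standard construction of Gibbs measures; compare \cite{FL}.

\begin{lema}\label{gibbs}
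Let $W\ge0$ be a function on the words over a finite alphabet, equal to $1$ on the empty word, with $Z_n=\sum_{|w|=n}W(w)>0$ and $W(uv)\le W(u)W(v)$. Suppose that for some $\gamma>0$, all $w$ and all $n$,
\begin{equation}\label{glue}
\sum_{|v|=n}W(wv)\ge\gamma W(w)Z_n,\qquad\sum_{|v|=n}W(vw)\ge\gamma W(w)Z_n .
\end{equation}
Then $\zeta=\lim Z_n^{1/n}$ satisfies $\zeta^n\le Z_n\le\zeta^n/\gamma$, and there is a stationary law $\P$ with
\[
\gamma^2\,\frac{W(w)}{Z_{|w|}}\le\P(w)\le\gamma^{-2}\,\frac{W(w)}{Z_{|w|}}\qquad\text{and}\qquad\Psi(0)\le\gamma^{-7}.
\]
It is invariant under every permutation of the letters that preserves $W$.
\end{lema}

\begin{proof}
We have $\gamma Z_aZ_b\le Z_{a+b}\le Z_aZ_b$, and Fekete's lemma gives the bounds on $Z_n$. Draw a word of length $m$ with probability $W/Z_m$, repeat it periodically, and shift it by a uniform amount. Let $\P$ be a weak limit point of these stationary laws.

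Let $a+|w|+b=m$. The probability that the word drawn shows $w$ after its first $a$ letters lies between $\gamma^2$ and $1$ times $W(w)Z_aZ_b/Z_m$. Moreover $1\le Z_aZ_{|w|}Z_b/Z_m\le\gamma^{-2}$. This gives the bounds on $\P(w)$. Finally
\[
\P(uv)\le\gamma^{-3}\,\frac{W(u)W(v)}{Z_{|u|}Z_{|v|}}\le\gamma^{-7}\,\P(u)\P(v).\qedhere
\]
\end{proof}

\subsection{Words of prescribed slope}

We use the classical billiard words.

\begin{lema}\label{billiard}
For each $x\in\Delta$ there is a set $\L_x$ of words over $\A$, closed under taking subwords and containing words of every length, such that:
\begin{itemize}
\item[(a)] every coordinate of $N(c)-|c|x$ has modulus at most $d+1$, for all $c\in\L_x$;
\item[(b)] $\bigcup_x\L_x$ contains $O(n^{4d})$ words of length $n$.
\end{itemize}
\end{lema}

\begin{proof}
For each letter $a$ with $x_a>0$, mark the points of $x_a^{-1}\mathbb Z$ with $a$. Read the marks from left to right, breaking ties by a fixed order of $\A$. Let $\L_x$ be the set of finite subwords of this sequence.

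A subword $c$ that spans an interval of length $t$ contains between $tx_a-1$ and $tx_a+1$ letters $a$. So $|c|$ differs from $t$ by at most $d$, and (a) follows.

For (b), let $t_a$ be the position of the first mark $a$ read from the start of the subword onwards. A subword of length $n$ is determined by the support of $x$ and by the signs of $t_a+i/x_a-t_b-j/x_b$, for $0\le i,j<n$ and $a,b$ in that support. These are at most $d^2n^2$ linear forms in at most $2d$ variables $t_a,1/x_a$. So they have $O(n^{4d})$ sign patterns.
\end{proof}

\end{document}
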